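# Adaptive Estimation of Monge Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hütter, Mao, Rigollet and Robeva bounded the error of estimating a noisy $n_1\times n_2$ Monge matrix in terms of its variation, and showed that their bound is nearly optimal in the worst case. We determine the difficulty of every individual Monge matrix up to one logarithmic factor. It is governed by the number $k$ of points needed to pierce all submatrices on which the Monge inequality is strict by more than the noise level. For $n_1\ge n_2$, least squares has squared error $O(\sigma^2[n_1+k\log(en_1n_2/k)])$, and no estimator beats the order $\sigma^2(n_1+k)$ on a neighborhood of the matrix. The same upper bound holds when the rows and columns are shuffled. It is the exact minimax rate for matrices with $k$ nonzero mixed differences, and it implies the earlier worst-case risk bounds. For shuffled matrices, a polynomial-time estimator attains it with $n_1$ replaced by $n_1\log n_1$ in the first term.

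## 1. Introduction

Let $n_1\ge n_2\ge2$ and $N=n_1n_2$. The *density* of a matrix $\theta\in\mathbb R^{n_1\times n_2}$ is
$$\mu_\theta(a,b)=\theta_{a,b}+\theta_{a+1,b+1}-\theta_{a,b+1}-\theta_{a+1,b},\qquad (a,b)\in\mathcal G:=[n_1-1]\times[n_2-1].$$
We call the elements of $\mathcal G$ *nodes* and treat $\mu_\theta$ as a measure on them. The matrix is *Monge* if $\mu_\theta\le0$ and *anti-Monge* if $\mu_\theta\ge0$. The two notions differ by a sign, so we work with the cone $\mathcal M$ of anti-Monge matrices. A matrix is *pre-anti-Monge* if permuting its rows and columns brings it into $\mathcal M$.

Hütter, Mao, Rigollet and Robeva [13] studied the estimation of $\theta^*\in\mathcal M$ under sub-Gaussian noise of level $\sigma$. In terms of the variation $V=V(\theta^*):=\mu_{\theta^*}(\mathcal G)$, their main theorem bounds the squared Frobenius error of least squares by a constant times
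$$\sigma^2\Big[\big(n_1+K\log^{1/3}(n_1)\log^{2/3}(n_2)\big)\wedge N\Big],\qquad K=(NV^2/\sigma^2)^{1/3}.\tag{1.1}$$
They proved a worst-case lower bound without the logarithms. For pre-anti-Monge matrices they obtained (1.1) with first term $n_1\log n_1$, using an estimator that is given a bound on $V$.

The variation can greatly overstate the difficulty of a particular matrix. For example, the $n\times n$ matrix $\theta_{i,j}=(i+j-n)_+$ has variation $n-2$. The bound (1.1) is of order $n^{4/3}\log n$ when $\sigma=1$, and has the trivial order $\sigma^2n^2$ when $\sigma\le1/n$. Our results give $O(\sigma^2n\log n)$ for every $\sigma$, even after shuffling.

### 1.1 The effective core

The support of $\mu_\theta$ is known as the *core* of $\theta$. Monge matrices with small cores are common in algorithm design [12, 20]. The matrix above has $n-2$ core nodes, and the matrix $-|x_i-x'_j|$ of two sorted sets of points on a line has fewer than $n_1+n_2$. We need a version of the core size that ignores what the noise hides.

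A *block* is a product $R=P\times Q$ of an interval of rows and an interval of columns. For $P=(p,q]$, the *depth* of $a$ in $P$ is
$$\ell_P(a)=\big((a-p)\wedge(q-a)\big)_+.$$
The *interior* of $P$ is $P^\circ=\{a:\ell_P(a)\ge1\}$, and $R^\circ=P^\circ\times Q^\circ\subset\mathcal G$. For $\theta\in\mathcal M$, put
$$W_\theta(R)=\max_{u,v\in\{1,2,\dots\}}\sqrt{uv}\;\mu_\theta\{(a,b):\ell_P(a)\ge u,\ \ell_Q(b)\ge v\}.$$
The mass in this formula is a lower bound for the alternating sum of the averages of $\theta$ over the four $u\times v$ corners of $R$. The noise in that sum has order $\sigma/\sqrt{uv}$. We therefore call $R$ *visible* if $W_\theta(R)>\sigma$.

**Definition.** The *effective core size* $k_\sigma(\theta)$ is the least cardinality of a set of nodes that meets the interior of every visible block.

Considering $2\times2$ blocks shows that $k_0(\theta)$ is the size of the core. Clearly $k_\sigma(\theta)\le k_0(\theta)$.

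### 1.2 Our contribution

In Section 2 we prove a sharp oracle inequality for least squares, with remainder of order $\sigma^2[n_1+k_\sigma\log(eN/k_\sigma)]$. Nothing is assumed about the location of the core. We prove a local lower bound of order $\sigma^2(n_1+k_\sigma)$ at every anti-Monge matrix, and show that the logarithm in the upper bound cannot be removed. We also show that $k_\sigma\lesssim K$, so (1.1) is a consequence of the new bound.

In Section 3 we obtain the same rate under unknown permutations, and give a polynomial-time estimator whose first term is larger by a factor $\log n_1$. The proofs are in Section 4.

We do not close the logarithmic gap between the upper and lower bounds at each individual matrix.

### 1.3 Related work

**Shape-constrained estimation.** Univariate isotonic regression has error $O(\sigma^2k\log(en/k))$ on sequences with $k$ pieces [7], and satisfies the corresponding sharp oracle inequality [1]. Theorem 1 is its analogue for Monge matrices. In one dimension the minimax rate for $k\ge2$ pieces has only an iterated logarithm [11], whereas here the full logarithm is necessary. Local benchmarks under shape constraints were advocated in [6].

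The closest adaptive result is due to Fang, Guntuboyina and Sen [9]. For entirely monotone matrices, which form a subcone of $\mathcal M$, they bound the error by $\sigma^2m\log^3(N)(\log\log N)^{3/2}$ when the matrix is constant on each of $m$ rectangles partitioning it. The number $m$ can be quadratic in the core size, as it is for $(i+j-n)_+$. Ortelli and van de Geer [17] prove oracle inequalities for an $\ell_1$ penalty on the density, with bounds that depend on the arrangement of its support.

**Latent permutation learning.** Adaptation under unknown permutations has been studied for isotonic and unimodal models [10, 18]. For pre-Monge matrices, the best published efficient estimator known to us is singular value thresholding. Its error bound in [13] is $\sigma^2n_1+\sigma^{3/2}V^{1/2}n_1n_2^{1/4}$.

**Sources of the techniques.** Maximal dyadic rectangles [14] and random dyadic grids [16] come from harmonic analysis. The prior in Theorem 2 is a continuous version of the walk of Lovett and Meka [15]. Theorem 3 uses the Riesz product from the planar small ball inequality [19]. See [4] for the link between that problem and the entropy of distribution functions, and [2] for the support of the product. Lemma 13(ii) is a version of Birgé's approximation of monotone functions [3].

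**Notation.** The relation $\lesssim$ hides a universal constant, and $c,C$ denote positive universal constants. The Frobenius, operator and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|$ and $\|\cdot\|_*$. A matrix is *additive* if it has the form $x\mathbf 1^\top+\mathbf 1x'^\top$, that is, if its density vanishes. These matrices form a space of dimension $n_1+n_2-1$, whose orthogonal complement consists of the *centered* matrices.

Let $H(k)=k\log(eN/k)$, with $H(0)=0$. This function is concave and increasing on $[0,N]$, where it satisfies
$$H(k)\le n_1+k\log n_2,\qquad \sum_{u=1,2,4,\dots}\Big(k\wedge\frac Nu\Big)\lesssim H(k).\tag{1.2}$$

## 2. Anti-Monge matrix estimation

We observe $y=\theta^*+\varepsilon$. As in [13], we assume only that
$$\mathbb E\,e^{\langle A,\varepsilon\rangle}\le e^{\sigma^2\|A\|_F^2/2}\quad\text{for every matrix }A.$$
Let $\hat\theta^{\sf ls}$ be the Frobenius projection of $y$ onto $\mathcal M$.

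**Theorem 1.** *For every $\theta^*\in\mathbb R^{n_1\times n_2}$ and every $\theta^\circ\in\mathcal M$,*
$$\mathbb E\|\hat\theta^{\sf ls}-\theta^*\|_F^2\le\|\theta^\circ-\theta^*\|_F^2+\sigma^2(n_1+n_2-1)+C\sigma^2\big[H(k_\sigma(\theta^\circ))+\log(n_1)\log(n_2)\big].$$
*For each $s>0$, with probability at least $1-e^{-s}$,*
$$\|\hat\theta^{\sf ls}-\theta^*\|_F^2\le\|\theta^\circ-\theta^*\|_F^2+C\sigma^2\big[n_1+H(k_\sigma(\theta^\circ))+s\big].$$

In the next two theorems the noise has i.i.d. $\mathcal N(0,\sigma^2)$ entries, and the infima run over all estimators.

**Theorem 2.** *Let $\theta^\circ\in\mathcal M$ be arbitrary and put $r^2=\sigma^2(n_1+k_\sigma(\theta^\circ))$. Then*
$$\inf_{\tilde\theta}\ \sup_{\theta^*\in\mathcal M,\ \|\theta^*-\theta^\circ\|_F\le r}\mathbb E\|\tilde\theta-\theta^*\|_F^2\gtrsim r^2.$$

By Theorem 1 and (1.2), the risk of $\hat\theta^{\sf ls}$ on this neighborhood is $O(r^2\log n_2)$. Thus least squares is locally minimax within a factor $O(\log n_2)$ at every anti-Monge matrix, even against estimators that know $\theta^\circ$. Over classes defined by the core size, it loses only a constant.

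**Theorem 3.** *For every integer $0\le k\le|\mathcal G|$,*
$$\inf_{\tilde\theta}\ \sup_{\theta^*\in\mathcal M,\ k_0(\theta^*)\le k}\mathbb E\|\tilde\theta-\theta^*\|_F^2\gtrsim\sigma^2\big[n_1+H(k)\big].$$

The following inequality connects these results with (1.1).

**Proposition 4.** *Every $\theta\in\mathcal M$ satisfies $k_\sigma(\theta)\lesssim(NV(\theta)^2/\sigma^2)^{1/3}$.*

## 3. Pre-anti-Monge matrix estimation

Write $\theta(\pi_1,\pi_2)_{i,j}=\theta_{\pi_1(i),\pi_2(j)}$ and $\mathcal M(\pi_1,\pi_2)=\{\theta(\pi_1,\pi_2):\theta\in\mathcal M\}$. Let $\bar{\mathcal M}$ be the union of these cones over all pairs of permutations. On $\bar{\mathcal M}$, define $k_\sigma$ and $V$ as their minima over anti-Monge rearrangements.

### 3.1 Rates of estimation

Let $\hat\theta^{\sf gls}$ be any minimizer of $\|y-\theta\|_F$ over $\bar{\mathcal M}$. It has no tuning parameter.

**Theorem 5.** *Let $\theta^*\in\mathbb R^{n_1\times n_2}$, $\theta^\circ\in\bar{\mathcal M}$ and $s>0$. With probability at least $1-e^{-s}$,*
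$$\|\hat\theta^{\sf gls}-\theta^*\|_F^2\le2\|\theta^\circ-\theta^*\|_F^2+C\sigma^2\big[n_1+H(k_\sigma(\theta^\circ))+s\big].$$
*The bound with $s=0$ holds in expectation.*

Theorems 2 and 3 apply a fortiori to $\bar{\mathcal M}$. Hence $\hat\theta^{\sf gls}$ is locally minimax within a factor $O(\log n_2)$ everywhere. The minimax risk for core size at most $k$ has exact order $\sigma^2[n_1+H(k)]$, whether or not the permutations are known.

Proposition 4 and (1.2) turn these bounds into worst-case bounds.

**Corollary 6.** *With $K$ as in (1.1), the risks of $\hat\theta^{\sf ls}$ at $\theta^*\in\mathcal M$ and of $\hat\theta^{\sf gls}$ at $\theta^*\in\bar{\mathcal M}$ are at most*
$$C\sigma^2\big[n_1+H(K\wedge N)\big]\lesssim\sigma^2\big[(n_1+K\log n_2)\wedge N\big].$$

This contains the risk bounds of Theorems 1 and 3 of [13], as well as the bound conjectured there for unrestricted least squares.

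### 3.2 Efficient estimation via random sorting

The following estimator uses $\sigma$ but no information about $\theta^*$. Let $C_1,C_2$ be sufficiently large constants, and set
$$\lambda=C_1\sigma\sqrt{n_1},\qquad\gamma=2^{-10},\qquad\operatorname{pen}(L)=2\gamma\|L\|_F^2+2\lambda\|L\|_*.$$
Write $\bar A$ for the centered part of a matrix $A$.

**Algorithm (Random Sorting).** Start from $A=y$ and repeat these steps $\lceil\log_2n_1\rceil+1$ times.

1. Draw $\lceil n_1^{C_2}\rceil$ independent standard Gaussian pairs $(g,\tilde g)\in\mathbb R^{n_1}\times\mathbb R^{n_2}$. For each pair, let $\pi_1$ and $\pi_2$ be the rank vectors of $\bar A\tilde g$ and $\bar A^\top g$, with ties broken arbitrarily. Let $\mathcal C$ be the union of the resulting cones $\mathcal M(\pi_1,\pi_2)$.
2. Minimize $\|y-M-L\|_F^2+\operatorname{pen}(L)$ over $M\in\mathcal C$ and $L\in\mathbb R^{n_1\times n_2}$.
3. Replace $A$ by the Frobenius projection of $M+L$ onto $\{A':\|A'-y\|\le\lambda\}$.

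Output a point $\hat\theta$ closest to $y$ in the last set $\mathcal C$.

The minimizations over $\mathcal C$ consist of polynomially many convex programs, for which additive accuracy $\sigma^2$ suffices. Step 3 clips the singular values of $M+L-y$. The running time is thus polynomial, though with a large exponent.

**Theorem 7.** *For every $\theta^*\in\bar{\mathcal M}$, with probability at least $1-e^{-n_1}$,*
$$\|\hat\theta-\theta^*\|_F^2\lesssim\sigma^2\big[n_1\log n_1+H(k_\sigma(\theta^*))\big].$$

The output is itself pre-anti-Monge. The bound is within a factor $O(\log n_1)$ of the local lower bound at every matrix. For square matrices and $k\ge n_1$, it matches the rate in Theorem 3.

## 4. Proofs

### 4.1 Dyadic preliminaries

Suppose that $\phi\in\mathbb R^{n_1}$ and $\tilde\phi\in\mathbb R^{n_2}$ each sum to zero, with tail sums $\Phi(a)=\sum_{i>a}\phi_i$ and $\tilde\Phi(b)=\sum_{j>b}\tilde\phi_j$. Summation by parts gives
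$$\langle\phi\tilde\phi^\top,\theta\rangle=\sum_{(a,b)\in\mathcal G}\Phi(a)\tilde\Phi(b)\mu_\theta(a,b).\tag{4.1}$$

Given an integer shift $z$, a *dyadic interval* is a set $\{z+um,\dots,z+um+u-1\}$ with $m\in\mathbb Z$ and $u$ a power of two. Each coordinate has its own shift, which is arbitrary unless specified.

Let $I^+$ be the set of integers at distance less than $|I|$ from $I$. For a dyadic rectangle $\Omega=I\times J$, let $\Omega^+=I^+\times J^+$. The map $I\mapsto I^+$ preserves inclusion and fixes singletons. An integer lies in $I^+$ for at most three $I$ of each length.

For $A\subset[n-1]$, let $\mathcal W(A)$ be the family of maximal dyadic intervals with $I^+\subset A$. This *Whitney decomposition* partitions $A$.

**Lemma 8.** *Let $\ell(a)$ be the distance from $a$ to $\mathbb Z\setminus A$.*

*(i) If $a\in I\in\mathcal W(A)$, then $|I|\le\ell(a)<4|I|$. Each maximal run of consecutive elements of $A$ contains at most six members of $\mathcal W(A)$ of each length.*

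*(ii) If the shift is uniform modulo a power of two exceeding $n$, then $\mathbb E\,\#\{I\in\mathcal W(A):a\in I^+\}\lesssim1$ for every $a$.*

*Proof.* The lower bound in (i) follows from $I^+\subset A$. The upper bound holds because this inclusion fails for the parent of $I$. A run has at most $6u$ points with $u\le\ell<4u$, which gives the count.

For (ii), suppose $a\in I^+$ with $I\in\mathcal W(A)$ of length $u$. Then $a\in A$ and $\ell(a)<5u$. The interval $I^+$ misses a nearest point $p\notin A$ to $a$. So one of its endpoints is among the $\ell(a)$ integers from $a$ up to, but excluding, $p$. The endpoints of all intervals $I^+$ with $|I|=u$ lie in two residue classes modulo $u$, each uniformly distributed. The expectation is therefore at most $\sum_{u>\ell(a)/5}6\ell(a)/u\lesssim1$, where $u$ runs over powers of two. ∎

The *Whitney rectangles* of a block $P\times Q$ are the products of members of $\mathcal W(P^\circ)$ and $\mathcal W(Q^\circ)$.

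**Lemma 9.** *(i) If $R$ is visible for $\theta\in\mathcal M$, then one of its Whitney rectangles satisfies $\sqrt{|\Omega|}\,\mu_\theta(\Omega)\ge c\sigma$.*

*(ii) For a dyadic rectangle with $\Omega^+\subset\mathcal G$, let $R_\Omega$ be the block with interior $\Omega^+$. There are matrices $\psi_\Omega$ such that, for all $\theta\in\mathcal M$ and all matrices $A$,*
$$\sqrt{|\Omega|}\,\mu_\theta(\Omega)\le\langle\psi_\Omega,\theta\rangle\le4W_\theta(R_\Omega),\qquad\sum_\Omega\langle\psi_\Omega,A\rangle^2\lesssim\|A\|_F^2.$$

*Proof.* (i) For some $u,v$, the nodes of depths at least $u$ and $v$ have mass greater than $\sigma/\sqrt{uv}$. By Lemma 8(i), they are covered by the Whitney rectangles with sides greater than $u/4$ and $v/4$. The sum of $|\Omega|^{-1/2}$ over these rectangles is $O(1/\sqrt{uv})$, and the claim follows.

(ii) For $I=\{p,\dots,q\}$ of length $u$, put $P=(p-u,q+u]$, so that $P^\circ=I^+$. Define
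$$\psi_I=u^{-1/2}\big(\mathbf 1_{(q,q+u]}-\mathbf 1_{(p-u,p]}\big),\qquad\psi_{I\times J}=\psi_I\psi_J^\top.$$
The tail sum of $\psi_I$ is $u^{-1/2}\sum_{i=1}^u\mathbf 1\{\ell_P\ge i\}$, which equals $\sqrt u$ on $I$. Now (4.1) gives the lower bound. With $v=|J|$, it also gives
$$\langle\psi_\Omega,\theta\rangle\le(uv)^{-1/2}\sum_{i\le u,\,j\le v}\frac{W_\theta(R_\Omega)}{\sqrt{ij}}\le4W_\theta(R_\Omega).$$

If $|I'|\le|I|$, then $|\langle\psi_I,\psi_{I'}\rangle|\le2\sqrt{|I'|/|I|}$. This inner product vanishes unless one of the at most four jumps of $\psi_I$ lies within the hull of the support of $\psi_{I'}$. So each interval has a nonzero inner product with $O(1)$ intervals of each length. The Gram matrix of the $\psi_I$ thus has bounded absolute row sums, and hence bounded norm. The Gram matrix of the $\psi_\Omega$ is a tensor product of two such matrices. ∎

### 4.2 A structural proposition

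The next result places a neighborhood of $\theta^\circ$ in $\mathcal M$ inside a weighted $\ell_1$ ball. Its proof does not use the convention $n_1\ge n_2$.

**Proposition 10.** *Let $\theta^\circ\in\mathcal M$, $k=k_\sigma(\theta^\circ)$ and $d_0=H(k)+\log(n_1)\log(n_2)$. There are an orthonormal basis $(e_i)$ of the centered matrices and weights $w_i\ge1$ such that $\sum_iw_i^{-8}\lesssim d_0$ and, for all $\theta\in\mathcal M$,*
$$\sum_iw_i|\langle e_i,\theta-\theta^\circ\rangle|\lesssim\sqrt{d_0}\,\|\theta-\theta^\circ\|_F+\sigma d_0.$$

Fix a set $S$ of $k$ nodes meeting the interior of every block visible for $\theta^\circ$. Call a dyadic rectangle *free* if $\Omega^+\subset\mathcal G\setminus S$. Let $\mathcal O$ be the family of free rectangles that are maximal under inclusion. Maximality in both coordinates is what limits the cost per node of $S$ to one logarithm.

**Lemma 11.** *The shifts can be chosen so that $|\mathcal O|\lesssim d_0$.*

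*Proof.* Choose the two shifts independently as in Lemma 8(ii). For $J$ with $J^+\subset[n_2-1]$, let $s_J$ be the number of points of $S$ with second coordinate in $J^+$. Let $A_J$ be $[n_1-1]$ with the first coordinates of these points removed. If $I\times J\in\mathcal O$, then $I\in\mathcal W(A_J)$. There are two cases.

*Case 1: $J\in\mathcal W([n_2-1])$.* Summing over these $J$, Lemma 8 gives
$$\mathbb E\sum_J(1+s_J)\lesssim\log n_2+k.$$
The set $A_J$ has at most $1+s_J$ runs. So the number of rectangles in this case with $|I|=u$ is at most $6\sum_J(1+s_J)$. It is also at most $N/u$. Taking expectations and summing over dyadic $u\le n_1$ gives $O(d_0)$ by (1.2).

*Case 2: the parent $J'$ of $J$ satisfies $J'^+\subset[n_2-1]$.* By maximality, $I\times J'$ is not free. Hence $I^+$ contains a point of $A_J\setminus A_{J'}$. Conditionally on the second shift, Lemma 8(ii) bounds the expected number of such $I$ by
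$$C|A_J\setminus A_{J'}|\le C(s_{J'}\wedge n_1).$$
The sum over all $J$ of length $v$ is $O(k\wedge(N/v))$. Summing over $v$ gives $O(H(k))$.

Thus $\mathbb E|\mathcal O|\lesssim d_0$. ∎

*Proof of Proposition 10.* Fix shifts as in Lemma 11.

**The basis.** The *halving tree* of an interval is obtained by splitting it recursively into two parts whose sizes differ by at most one. For a member $P$ with $|P|\ge2$, let $\phi_P$ be the unit vector supported on $P$ that sums to zero, is constant on each part, and is positive on the second. These Haar vectors form an orthonormal basis of the zero-sum vectors on the interval. Since $\|\phi_P\|_\infty\le\sqrt{2/|P|}$, the tail sums satisfy
$$0\le\Phi_P(a)\le\sqrt{2/|P|}\;\ell_P(a).\tag{4.2}$$

For each $P$ with $|P|\ge2$ in the halving tree of $[n_1]$, cut $[n_2]$ between $b$ and $b+1$ whenever $S$ meets $P^\circ\times\{b\}$. Let $k_P$ be the number of cuts. We take two kinds of basis elements:

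- $\phi_Px^\top$, where $x$ runs over an orthonormal basis of the $k_P$-dimensional space of zero-sum vectors that are constant on each piece;
- $e_R=\phi_P\phi_Q^\top$ with $R=P\times Q$, where $Q$ runs over the members of size at least two of the halving trees of the pieces.

Together they form an orthonormal basis of the centered matrices.

Level $j$ of the row tree has at most $2^j$ intervals, and their interiors are disjoint. So the number of elements of the first kind is at most
$$\sum_{j:\,2^j<n_1}(k\wedge2^jn_2)\lesssim H(k).$$
Give them weight one. By the Cauchy–Schwarz inequality, their contributions satisfy both required bounds.

**The weights.** Let $\mathcal F$ be the family of blocks of the second kind. Their interiors avoid $S$, so all their Whitney rectangles are free. For each free rectangle $\omega$, choose $\Omega(\omega)\in\mathcal O$ containing it. For $R\in\mathcal F$, put
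$$w_R=\min_\omega\Big(\frac{|R|\,|\Omega(\omega)|}{|\omega|^2}\Big)^{1/4}\ge1,$$
where $\omega$ runs over the Whitney rectangles of $R$.

Fix $\omega=I\times J$. The intervals $P$ with $I\subset P^\circ$ form a chain whose sizes are at least $|I|$ and grow by factors of at least $3/2$. For each such $P$, the same is true of the intervals $Q$ with $J\subset Q^\circ$. Hence
$$\sum_{R\in\mathcal F:\ \omega\subset R^\circ}(|\omega|/|R|)^{1/4}\lesssim1.\tag{4.3}$$
It follows that
$$\sum_{R\in\mathcal F}w_R^{-8}\lesssim\sum_{\Omega\in\mathcal O}\ \sum_{\omega\subset\Omega\text{ dyadic}}\Big(\frac{|\omega|}{|\Omega|}\Big)^2\le4|\mathcal O|\lesssim d_0.$$

**The weighted sum.** Let $\theta\in\mathcal M$. By (4.1), (4.2) and Lemma 8(i),
$$0\le\langle e_R,\theta\rangle\lesssim\sum_\omega\frac{|\omega|}{\sqrt{|R|}}\,\mu_\theta(\omega),$$
with $\omega$ running over the Whitney rectangles of $R$. For each of them,
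$$w_R\frac{|\omega|}{\sqrt{|R|}}\le\Big(\frac{|\omega|}{|R|}\Big)^{1/4}|\omega|^{1/4}|\Omega(\omega)|^{1/4}.$$
Sum over $R$ using (4.3). The dyadic subrectangles of $\Omega$ of any one shape partition $\Omega$, so
$$\sum_Rw_R\langle e_R,\theta\rangle\lesssim\sum_{\Omega\in\mathcal O}|\Omega|^{1/4}\sum_{\omega\subset\Omega}|\omega|^{1/4}\mu_\theta(\omega)\lesssim\sum_{\Omega\in\mathcal O}\sqrt{|\Omega|}\,\mu_\theta(\Omega).$$

No block $R_\Omega$ with $\Omega\in\mathcal O$ is visible for $\theta^\circ$. By Lemma 9(ii), the last sum is therefore at most
$$\sum_{\Omega\in\mathcal O}\langle\psi_\Omega,\theta^\circ\rangle+\sum_{\Omega\in\mathcal O}\langle\psi_\Omega,\theta-\theta^\circ\rangle\le4\sigma|\mathcal O|+C\sqrt{|\mathcal O|}\,\|\theta-\theta^\circ\|_F.$$
Apply this to both $\theta$ and $\theta^\circ$, and use $|\langle e_R,\theta-\theta^\circ\rangle|\le\langle e_R,\theta\rangle+\langle e_R,\theta^\circ\rangle$. ∎

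### 4.3 Proof of Theorem 1

If $\Pi$ is an orthogonal projection of rank $m$ and $g$ is an independent standard Gaussian matrix, then
$$\mathbb E\,e^{\|\Pi\varepsilon\|_F^2/(4\sigma^2)}=\mathbb E\,e^{\langle\Pi g,\varepsilon\rangle/(\sqrt2\sigma)}\le\mathbb E\,e^{\|\Pi g\|_F^2/4}=2^{m/2}.\tag{4.4}$$
Take the basis of Proposition 10, and put $z_i=\langle e_i,\varepsilon\rangle$ and $X^2=\sum_i(|z_i|-\sigma w_i)_+^2$. We have $X^2\le\max_A\sum_{i\in A}(z_i^2-\sigma^2w_i^2)$, where $A$ runs over sets of indices. Summing (4.4) over $A$ gives
$$\mathbb E\,e^{X^2/(4\sigma^2)}\le\prod_i\big(1+\sqrt2\,e^{-w_i^2/4}\big)\le e^{Cd_0}.\tag{4.5}$$

Let $\Delta=\hat\theta^{\sf ls}-\theta^\circ$. Convexity of $\mathcal M$ gives $\langle y-\hat\theta^{\sf ls},\Delta\rangle\ge0$, which is equivalent to
$$\|\hat\theta^{\sf ls}-\theta^*\|_F^2-\|\theta^\circ-\theta^*\|_F^2\le2\langle\varepsilon,\Delta\rangle-\|\Delta\|_F^2.$$
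Let $\Pi_0$ project onto the additive matrices. The additive part of $\Delta$ contributes at most $\|\Pi_0\varepsilon\|_F^2$ to the right side. The centered part $\bar\Delta$ satisfies $\theta^\circ+\bar\Delta\in\mathcal M$, so Proposition 10 gives
$$\langle\varepsilon,\bar\Delta\rangle\le X\|\bar\Delta\|_F+\sigma\sum_iw_i|\langle e_i,\bar\Delta\rangle|\le\big(X+C\sigma\sqrt{d_0}\big)\|\bar\Delta\|_F+C\sigma^2d_0.$$
Therefore
$$\|\hat\theta^{\sf ls}-\theta^*\|_F^2\le\|\theta^\circ-\theta^*\|_F^2+\|\Pi_0\varepsilon\|_F^2+2X^2+C\sigma^2d_0.$$
Both claims follow from (4.4), (4.5) and $\mathbb E\|\Pi_0\varepsilon\|_F^2\le\sigma^2(n_1+n_2-1)$. ∎

### 4.4 Proof of Theorem 2

**Nearby matrices have large cores.** There is a constant $C_0\ge1$ such that
$$k_\sigma(\theta^\circ)\le k_0(\theta)+C_0\|\theta-\theta^\circ\|_F^2/\sigma^2\qquad\text{for all }\theta\in\mathcal M.\tag{4.6}$$
Indeed, consider a block visible for $\theta^\circ$ whose interior misses the core of $\theta$. By Lemma 9, it has a Whitney rectangle $\Omega$ with $\langle\psi_\Omega,\theta^\circ\rangle\ge c\sigma$ and $\langle\psi_\Omega,\theta\rangle=0$. The same lemma bounds the number of such $\Omega$ by $C_0\|\theta-\theta^\circ\|_F^2/\sigma^2$. Adding one node from each to the core of $\theta$ proves (4.6).

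For $\theta\in\mathcal M$, let $E(\theta)$ be the space of matrices whose density is supported on the core of $\theta$. Its dimension is $n_1+n_2-1+k_0(\theta)$. Put $m=n_1+k_\sigma(\theta^\circ)$ and $\rho^2=\sigma^2m/(4C_0)$. By (4.6), $\dim E(\theta)\ge m/2$ whenever $\|\theta-\theta^\circ\|_F\le\rho$.

**The prior.** Start a standard Brownian motion at $\theta^\circ$ in $E(\theta^\circ)$. Whenever a positive entry of the density reaches zero, continue in the smaller space $E(\theta)$ of the current point. There are finitely many such changes, and the process stays in $\mathcal M$. Stop at the time $T$ that is the minimum of $\sigma^2/2$ and the first time the distance from $\theta^\circ$ equals $\rho$.

Let $\theta^*=\theta^\circ+X$ be the final position. Then $X=\int_0^T\Pi_t\,dB_t$, where each $\Pi_t$ is an orthogonal projection of rank at least $m/2$. The exponential supermartingale gives
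$$\mathbb E\,e^{\langle A,X\rangle}\le e^{\sigma^2\|A\|_F^2/4}\qquad\text{for all }A.\tag{4.7}$$
Itô's isometry gives $\mathbb E\|X\|_F^2\ge\rho^2\,\mathbb P(T=\sigma^2/2)$. Also $\|X\|_F=\rho$ if $T<\sigma^2/2$. Hence $\mathbb E\|X\|_F^2\ge\rho^2/2$.

**The Bayes risk.** Let $\hat X=\mathbb E[X\mid y]$ and
$$f=\big(2\langle\hat X,X\rangle-\|\hat X\|_F^2\big)/\sigma^2.$$
By (4.7), $e^f$ has mean at most one under the product of the laws of $X$ and $y$. The Donsker–Varadhan inequality and the Gaussian bound on mutual information give
$$\frac{\mathbb E\|\hat X\|_F^2}{\sigma^2}=\mathbb Ef\le I(X;y)\le\frac{\mathbb E\|X\|_F^2}{2\sigma^2}.$$
So the Bayes risk $\mathbb E\|X\|_F^2-\mathbb E\|\hat X\|_F^2$ is at least $\rho^2/4\gtrsim r^2$. The prior is supported within distance $\rho\le r$ of $\theta^\circ$. ∎

### 4.5 Proof of Theorem 3

The class contains arbitrarily large balls in a subspace of dimension $n_1+n_2-1+k$, so its minimax risk is at least $\sigma^2(n_1+k)$. Assume $k\ge1$ and put $x=\min(n_2,k,N/k)$. Using $k\log(en_1/k)\le n_1$ and $N\le n_1^2$, each of the three possible values of $x$ gives
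$$H(k)\le2n_1+k+k\log x.$$
It therefore suffices to prove the lower bound $c\sigma^2k\log x$ when $x\ge32$.

**Construction.** Let $m=2^h\ge4$ be the largest power of two not exceeding $x/8$. With both shifts equal to one, $\mathcal G$ contains at least $N/(16m^2)\ge k/(2m)$ dyadic squares of side $m$. Select $\lfloor k/(2m)\rfloor$ of them.

For $2\le j\le h$, let $\mathcal R_j$ consist of the dyadic rectangles of shape $2^j\times2^{h+2-j}$ in the selected squares. Each has area $4m$, and their total number is at least $(h-1)k/16$.

Let $\chi_I$ equal $1$ on the first half of $I$, $-1$ on the second half, and zero elsewhere. Put $\chi_{I\times J}=\chi_I\chi_J^\top$. For independent uniform signs $\tau_\Omega$, define on the selected squares
$$f_j=\sum_{\Omega\in\mathcal R_j}\tau_\Omega\chi_\Omega,\qquad\mu^\tau=\kappa\prod_{j=2}^h(1+f_j),\qquad\kappa=\sigma(4m)^{-3/2}.$$
Set $\mu^\tau=0$ elsewhere, and let $\theta^\tau_{p,q}=\sum_{a<p,\,b<q}\mu^\tau(a,b)$. This matrix has density $\mu^\tau\ge0$.

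We use the following cancellation property. Consider a nonempty product of distinct $f_j$, with smallest index $j_-$ and largest index $j_+$. In the first variable, it sums to zero on every dyadic interval of length $2^{j_-}$, because the other factors are constant there. In the second variable, it likewise sums to zero on every dyadic interval of length $2^{h+2-j_+}$.

In particular, $\prod_j(1+f_j)$ has mean one on each square. Its values are $0$ and $2^{h-1}$, so it is nonzero at exactly $2m$ nodes of each square. Thus $k_0(\theta^\tau)\le k$.

**Changing one sign.** Fix $\Omega=I\times J\in\mathcal R_j$. Let $\Delta_\Omega$ be the change in $\theta^\tau$ when $\tau_\Omega$ goes from $-1$ to $1$. It is the cumulative sum of
$$2\kappa\chi_\Omega\prod_{j'\ne j}(1+f_{j'}).$$
By cancellation, this array has zero row and column sums, so $\Delta_\Omega$ is supported on $\Omega+(1,1)$.

A nonempty product that omits $f_j$ has $j_-<j$ or $j_+>j$, and so sums to zero over $\Omega$. Hence the nonnegative function $\prod_{j'\ne j}(1+f_{j'})$ sums to $|\Omega|$ over $\Omega$. The entries of $\Delta_\Omega$ are thus at most $2\kappa|\Omega|$ in absolute value, and
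$$\|\Delta_\Omega\|_F\le2\kappa|\Omega|^{3/2}=2\sigma.\tag{4.8}$$

Let $I_1,J_1$ be the first halves of $I,J$. Let $e_\Omega$ be $\chi_{I_1\times J_1}$, translated by $(1,1)$ and normalized. These matrices are orthonormal.

The mean of $\Delta_\Omega$ over the other signs is the cumulative sum of $2\kappa\chi_\Omega$. The cumulative sum of $\chi_I$ is linear with slope one on $I_1+1$. Its inner product with the unit Haar vector of that interval has absolute value $\sqrt2\,|I|^{3/2}/16$. Therefore
$$\mathbb E\langle e_\Omega,\Delta_\Omega\rangle=\frac{2\kappa|\Omega|^{3/2}}{128}=\frac{\sigma}{64}.$$

**Conclusion.** Condition on all signs except $\tau_\Omega$. By (4.8), the two possible laws of $y$ have total variation distance bounded away from one. So every estimator of $\langle e_\Omega,\theta^\tau\rangle$ has conditional Bayes risk at least $c\langle e_\Omega,\Delta_\Omega\rangle^2$. By Jensen's inequality, the unconditional risk is at least $c\sigma^2$. Summing over the orthonormal $e_\Omega$ gives $c\sigma^2(h-1)k\gtrsim\sigma^2k\log x$. ∎

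### 4.6 Proof of Proposition 4

By Lemma 9(i), it suffices to pierce the dyadic rectangles $\Omega\subset\mathcal G$ with $\sqrt{|\Omega|}\,\mu_\theta(\Omega)\ge c\sigma$. Consider those of a fixed area $u$. Order them by setting $I\times J\preceq I'\times J'$ when $I\subset I'$ and $J\supset J'$.

Two dyadic rectangles of equal area intersect exactly when they are comparable, and the members of a chain have a common node. An antichain consists of disjoint rectangles, so its size is at most
$$\frac Nu\wedge\frac{V(\theta)\sqrt u}{c\sigma}.$$
By Dilworth's theorem, this many nodes pierce the whole family. The sum over dyadic $u$ splits into two geometric series, each of order at most $(NV(\theta)^2/\sigma^2)^{1/3}$. ∎

### 4.7 Proof of Theorem 5

Put $k=k_\sigma(\theta^\circ)$ and $d=n_1+H(k)$, and recall that $\gamma=2^{-10}$.

**Proposition 12.** *With probability at least $1-e^{-s}$, every $\theta\in\bar{\mathcal M}$ satisfies*
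$$2|\langle\varepsilon,\theta-\theta^\circ\rangle|\le\gamma\|\theta-\theta^\circ\|_F^2+C\sigma^2(d+s).$$

The definition of $\hat\theta^{\sf gls}$ gives
$$\|\hat\theta^{\sf gls}-\theta^*\|_F^2\le\|\theta^\circ-\theta^*\|_F^2+2\langle\varepsilon,\hat\theta^{\sf gls}-\theta^\circ\rangle.$$
Proposition 12 then yields the theorem with leading constant $(1+2\gamma)/(1-2\gamma)\le2$. Integrating over $s$ gives the bound in expectation. ∎

### 4.8 Proof of Proposition 12

Relabel the rows and columns so that $\theta^\circ\in\mathcal M$ has effective core size $k$. Fix $t\ge\sigma\sqrt d$. Call a set of matrices *small* if, for every $\delta\in(0,1]$, it has a $\delta t$-net of log-cardinality $O(d\delta^{-8/5})$. A bounded number of sums or products of small sets is small, as is a union of $e^{O(d)}$ small sets. So is a ball of radius $O(t)$ in dimension $O(d)$.

We show that the ball of radius $t$ around $\theta^\circ$ in $\bar{\mathcal M}$ is small.

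**Step 1: known order.** Let $G$ be anti-Monge, with at most $n_1$ rows and $n_2$ columns and with $k_\sigma(G)\le k$. We claim that the anti-Monge matrices $F$ with $\|F-G\|_F\lesssim t$ form a small set. This is immediate if $G$ has only one row or column.

Otherwise, extend the basis of Proposition 10 for $G$ by additive matrices of weight one. The coordinates $x_i=\sqrt d\,\langle e_i,F-G\rangle/t$ satisfy $\sum_iw_i|x_i|\lesssim d$, and $\sum_iw_i^{-8}\lesssim d$. Hölder's inequality gives $\sum_i|x_i|^{8/9}\lesssim d$.

Round each $x_i$ toward zero to $\eta z_i$ with $z_i\in\mathbb Z$. The squared rounding error is at most
$$\eta^{10/9}\sum_i|x_i|^{8/9}\lesssim\eta^{10/9}d.$$
We have $\sum_iw_i|z_i|\le Cd/\eta$, and $\log\sum_{z\in\mathbb Z}e^{-a|z|}\lesssim a^{-8}$ for all $a>0$. So, for any $\beta>0$, the logarithm of the number of possible vectors $z$ is at most
$$\frac{C\beta d}{\eta}+\sum_i\log\sum_{z\in\mathbb Z}e^{-\beta w_i|z|}\lesssim d\Big(\frac\beta\eta+\beta^{-8}\Big).$$
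Taking $\beta=\eta^{1/9}$ and $\eta=c\delta^{9/5}$ proves the claim.

**Step 2: permuted cumulative matrices.** Let $\mathcal E$ be the cone generated by the matrices $\mathbf 1_U\mathbf 1_{U'}^\top$, where $U$ and $U'$ are final segments of the rows and columns, possibly full. Its members are anti-Monge and nonnegative. Let $\bar{\mathcal E}$ consist of their permutations. We claim that if the matrix $G$ of Step 1 lies in $\mathcal E$, then a ball of radius $O(t)$ around $G$ in $\bar{\mathcal E}$ is small.

For $F,F'\in\mathcal E$, the inner product $\langle F(\pi_1,\pi_2),F'\rangle$ is a nonnegative combination of products
$$|\pi_1^{-1}U_1\cap U_2|\cdot|\pi_2^{-1}U_1'\cap U_2'|.$$
Replacing either permutation by the identity cannot decrease any of these products. Consequently,
$$\begin{gathered}\|F-F'\|_F\le\|F(\pi_1,\pi_2)-F'\|_F,\\ \|F(\pi_1,\mathrm{id})-F\|_F\vee\|F(\mathrm{id},\pi_2)-F\|_F\le\|F(\pi_1,\pi_2)-F\|_F.\end{gathered}\tag{4.9}$$

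Suppose $F\in\mathcal E$ and $\|F(\pi_1,\pi_2)-G\|_F\lesssim t$. By (4.9) and Step 1, $F$ is within $\delta t$ of one of $\exp(Cd\delta^{-8/5})$ fixed matrices $F'\in\mathcal E$. This matrix satisfies $\|F'(\pi_1,\pi_2)-F'\|_F\lesssim t$, and so $\|F'(\pi_1,\mathrm{id})-F'\|_F\lesssim t$.

The $m$ rows of $F'$ are entrywise nondecreasing, so squared distances between them are superadditive along the row order. Group the rows consecutively, starting a new group at the first row farther than $\eta=\delta t/\sqrt m$ from the first row of the current group. Let $b(i)$ be the index of the group of row $i$. Each group has diameter at most $\eta$. Rows whose group indices differ by $j\ge1$ have squared distance at least $(j-1)\eta^2$. Therefore
$$\sum_i|b(\pi_1(i))-b(i)|\le m+Ct^2/\eta^2\lesssim m\delta^{-2}.$$
There are at most $(C\delta^{-2})^m$ integer vectors $b\circ\pi_1$ with this property. Each determines $F'(\pi_1,\mathrm{id})$ within $\delta t$.

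The same argument applies to the columns. The two vectors together determine $F'(\pi_1,\pi_2)$ within $2\delta t$, since permutations preserve the norm. As $n_1\log(e/\delta)\lesssim d\delta^{-8/5}$, the claim follows.

**Step 3: general permutations.** First, passing to a submatrix, contiguous or not, cannot increase $k_\sigma$. Each node of the submatrix represents a rectangle of original nodes and carries its mass. A block of the submatrix has a hull in the original matrix, whose interior is the union of the rectangles represented by its interior nodes. Depths in the hull are at least as large. So a visible block has a visible hull, and a piercing set for the original matrix induces one for the submatrix.

Now split $[n_1]$ into at most three intervals of length at most $\lceil n_1/3\rceil$. For $\theta=M(\pi_1,\pi_2)$ with $M\in\mathcal M$, define the *type* of row $i$ as the pair of intervals containing $i$ and $\pi_1(i)$. Define column types likewise. There are at most $3^{n_1+n_2}$ assignments of types, so we may fix one. It then suffices to treat each of the at most $81$ submatrices $B\times\tilde B$ formed by a row type and a column type.

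Given a nonempty type class $B$, the number of rows whose type differs from that of $B$ in both components is at least
$$n_1-2\lceil n_1/3\rceil+1\ge n_1/6.$$
They belong to at most four classes, so one class $B'$ among them has $|B'|\ge n_1/24$. In each of the two orders, $B'$ lies entirely before or entirely after $B$, on a side determined by the types. Define
$$Tx=\Big(x_i-\frac1{|B'|}\sum_{i'\in B'}x_{i'}\Big)_{i\in B}.$$
Then $T\mathbf 1=0$ and $\|T\|\le5$. Define $\tilde T$ in the same way for the columns.

Up to an additive matrix, $\theta$ is a nonnegative combination of products of step vectors. Consider a step vector $x=\mathbf 1\{\pi_1(\cdot)>a\}$.

- If $B'$ precedes $B$ in the order $\pi_1$, then $x$ vanishes on $B'$ or equals one on $B$. In either case, $Tx$ is a nonnegative multiple of the indicator of a final segment of $B$ in that order.
- If $B'$ follows $B$, the same holds for $-Tx$ and the reversed order.

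Thus $T\theta\tilde T^\top$ is a fixed sign times a matrix $F\in\bar{\mathcal E}$. Likewise, $T\theta^\circ\tilde T^\top$ is a sign times a matrix $G$ that lies in $\mathcal E$ after possibly reversing its rows or columns. The density of that rearrangement is a reflection of the density of $\theta^\circ_{B\times\tilde B}$, so its effective core size is at most $k$.

Since $F$ and $G$ are nonnegative,
$$\|F-G\|_F\le\|T(\theta-\theta^\circ)\tilde T^\top\|_F\le25t$$
whenever $\|\theta-\theta^\circ\|_F\le t$. By Step 2, the possible matrices $T\theta\tilde T^\top$ form a small set. Finally, the difference between $(\theta-\theta^\circ)_{B\times\tilde B}$ and $T(\theta-\theta^\circ)\tilde T^\top$ is additive and has norm at most $26t$. So the ball of radius $t$ around $\theta^\circ$ in $\bar{\mathcal M}$ is small.

**Step 4: chaining.** Since $\int_0^1\delta^{-4/5}\,d\delta<\infty$, the entropy integral of this ball is $O(t\sqrt d)$. Put $r=\sigma\sqrt{d+s}$. For each $j\ge0$, apply Dudley's tail bound with $t=2^jr$ and $u^2=s+j+2$. With probability at least $1-e^{-s}$, for all $j$,
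$$\sup_{\theta\in\bar{\mathcal M},\ \|\theta-\theta^\circ\|_F\le2^jr}2|\langle\varepsilon,\theta-\theta^\circ\rangle|\le Cr^2\,2^j\sqrt{j+1}.$$
For a given $\theta$, use the least admissible $j$. The proposition follows because $C2^j\sqrt{j+1}-\gamma4^{j-1}$ is bounded above. ∎

### 4.9 Proof of Theorem 7

**Lemma 13.** *Let $\mathcal K$ be the cone of nondecreasing zero-sum vectors in $\mathbb R^n$, with $n\ge2$.*

*(i) With probability at least $n^{-C}$, a standard Gaussian vector $g$ satisfies $\langle g,x\rangle\ge\|x\|_2$ for all $x\in\mathcal K$.*

*(ii) There is a subspace of dimension $O(\log n)$ whose distance from each $x\in\mathcal K$ is at most $\sqrt\gamma\,\|x\|_2$.*

*Proof.* The cone is generated by the unit vectors $h_a$ obtained by centering and normalizing $\mathbf 1_{(a,n]}$, for $a\in[n-1]$. Direct computation gives
$$\langle h_a,h_b\rangle=e^{-|\tau_a-\tau_b|/2},\qquad\tau_a=\log\frac a{n-a}\in[-\log n,\log n].$$
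Thus $(\langle g,h_a\rangle)_a$ is a stationary Ornstein–Uhlenbeck process sampled at the times $\tau_a$. Such a process stays above one on a unit interval with a fixed positive probability. The covariances are positive, so Slepian's inequality over $O(\log n)$ unit intervals gives $\mathbb P(\min_a\langle g,h_a\rangle\ge1)\ge n^{-C}$. The triangle inequality then gives (i).

For (ii), group the $\tau_a$ into intervals of length $\eta=\gamma/3$ and choose a representative of each nonempty group. In a nonnegative combination $x$ of the $h_a$, replace each generator by its representative to obtain $x'$. Then $\|x'\|_2^2\le e^\eta\|x\|_2^2$ and $\langle x,x'\rangle\ge e^{-\eta/2}\|x\|_2^2$. Hence $\|x-x'\|_2^2\le3\eta\|x\|_2^2$. ∎

Relabel so that $\theta^*\in\mathcal M$, and put $r^2=\sigma^2[n_1\log n_1+H(k_\sigma(\theta^*))]$. With probability at least $1-2e^{-3n_1}$, we have $\|\varepsilon\|\le\lambda$ and Proposition 12 holds at $\theta^\circ=\theta^*$ with $s=3n_1$. On this event, all $M\in\bar{\mathcal M}$ and all $L$ satisfy
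$$2|\langle\varepsilon,M+L-\theta^*\rangle|\le2\gamma\|M+L-\theta^*\|_F^2+\operatorname{pen}(L)+Cr^2.\tag{4.10}$$

**Sorting.** Condition on the state at the start of a round. Let $\xi=\|A-\theta^*\|_F$, let $F$ be the centered part of $\theta^*$, and put $E=\bar A-F$. Then $\|E\|_F\le\xi$ and $\|E\|\le2\lambda$.

By Gaussian concentration, the inequality
$$\|E\tilde g\|_2\vee\|E^\top g\|_2\le\xi+C\lambda\sqrt{\log n_1}\tag{4.11}$$
fails with probability below any prescribed inverse power of $n_1$, once $C$ is large. So, with probability at least $n_1^{-C}$, a pair satisfies both (4.11) and Lemma 13(i) in each coordinate. For large $C_2$, every round contains such a pair except with total probability $e^{-3n_1}$.

Fix such a pair. For $i<i'$, the row difference $F_{i',\cdot}-F_{i,\cdot}$ lies in $\mathcal K$. Hence $z=F\tilde g$ is nondecreasing, and $\|F_{i',\cdot}-F_{i,\cdot}\|_2\le|z_{i'}-z_i|$. The vector $z\circ\pi_1$ is a rearrangement of $z$ closest to $\bar A\tilde g=z+E\tilde g$. Therefore
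$$\|F(\pi_1,\mathrm{id})-F\|_F\le\|z\circ\pi_1-z\|_2\le2\|E\tilde g\|_2,$$
and likewise for the columns.

The matrix $M_0=\theta^*-F+F(\pi_1,\pi_2)$ belongs to $\mathcal C$. We have $\theta^*-M_0=\Delta_1+\Delta_2$, where
$$\Delta_1=F-F(\pi_1,\mathrm{id}),\qquad\Delta_2=F(\pi_1,\mathrm{id})-F(\pi_1,\pi_2).$$
By (4.11),
$$\zeta:=\|\Delta_1\|_F+\|\Delta_2\|_F\le4\xi+Cr.$$

Each row of $\Delta_1$ lies in $\pm\mathcal K$. So does each column of $\Delta_2$, after a common permutation. Projecting these rows and columns as in Lemma 13(ii) gives a matrix $L_0$ with
$$\operatorname{rank}L_0\lesssim\log n_1,\qquad\|L_0\|_F\le\zeta,\qquad\|M_0+L_0-\theta^*\|_F\le\sqrt\gamma\,\zeta.$$

**Contraction.** Compare the minimizer $(M,L)$ in the algorithm with $(M_0,L_0)$, and apply (4.10) to both. Since $\lambda\|L_0\|_*\lesssim r\zeta$,
$$(1-2\gamma)\|M+L-\theta^*\|_F^2\le(1+2\gamma)\gamma\zeta^2+2\operatorname{pen}(L_0)+Cr^2\le6\gamma\zeta^2+Cr^2.$$
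Thus
$$\|M+L-\theta^*\|_F\le3\sqrt\gamma\,\zeta+Cr\le\xi/2+Cr.$$
The third step of the algorithm projects onto a convex set containing $\theta^*$, so the new $A$ satisfies the same bound.

Initially $\xi\le\sqrt{n_2}\,\lambda$. Hence $\xi\lesssim r$ at the start of the last round, and the last $\mathcal C$ contains a matrix $M_0$ within $O(r)$ of $\theta^*$. Comparing $\hat\theta$ with $M_0$ and using (4.10) with $L=0$ gives $\|\hat\theta-\theta^*\|_F\lesssim r$. The total failure probability is at most $3e^{-3n_1}\le e^{-n_1}$. ∎

## Appendix A. Existing results

**Dudley's tail bound** [21, Theorem 8.1.6]. Let $\mathcal T$ contain the origin and lie in the Frobenius ball of radius $t$. Let $\mathsf N(\eta)$ be its covering number at radius $\eta$. With probability at least $1-2e^{-u^2}$,
$$\sup_{A\in\mathcal T}|\langle\varepsilon,A\rangle|\lesssim\sigma\Big(\int_0^t\sqrt{\log\mathsf N(\eta)}\,d\eta+ut\Big).$$

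**Norm bounds** [21, Sections 4.4 and 5.2]. The standard net argument gives $\|\varepsilon\|\le C\sigma\sqrt{n_1}$ with probability at least $1-e^{-3n_1}$. For a fixed matrix $E$ and a standard Gaussian vector $g$,
$$\mathbb P\big(\|Eg\|_2>\|E\|_F+u\|E\|\big)\le2e^{-cu^2}.$$

**Slepian's inequality** [21, Section 7.2]. Let $X,X'$ be centered Gaussian vectors with equal variances and $\mathbb EX_iX_j\ge\mathbb EX_i'X_j'$ for all $i,j$. Then $\mathbb P(\min_iX_i\ge u)\ge\mathbb P(\min_iX'_i\ge u)$ for every $u$.

**Donsker–Varadhan inequality** [5, Chapter 4]. For probability measures $P,Q$ and a $P$-integrable function $f$,
$$\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f.$$

**Dilworth's theorem** [8]. A finite partially ordered set whose antichains have at most $m$ elements is a union of at most $m$ chains.
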